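\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hT}{\widehat{T}}

\title{A universal Tweedie power for nonparametric estimation\\ of semicontinuous densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

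\begin{document}
\maketitle

\begin{abstract}
Asymmetric kernels on the half-line differ mainly in how their variance changes with location. For the Tweedie kernel, this is governed by a power $p\in(1,2)$, which one might expect to depend on the boundary spike and the tail of the target. We show that a single power works for all shapes. For twice differentiable densities and squared error, it is $p=5/3$. We determine the minimax risk, for every sample size and every upper bound on the distribution function, over a smoothness class that is closed under scale mixing and contains unbounded and heavy-tailed densities. With $p=5/3$ and a closed-form bandwidth computed from the order statistics, a lightly trimmed Tweedie estimator attains all of these risks at once, up to a factor $(\log n)^{2/15}$. No kernel family ordered by one bandwidth has a smaller factor, even if the bound on the distribution function is known. Every other power loses a power of $n$, as do the Gaussian, gamma, lognormal and inverse Gaussian kernels. The results extend to $L^q$ loss and smoothness $s$, for which the universal power is $2-2(1-1/q)/(s+1)$.
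\end{abstract}

\section{Introduction}

Costs, insurance claims and waiting times are often exactly zero for some individuals and spread over several orders of magnitude for the others. The positive part of such a semicontinuous distribution can be smoothed with an asymmetric kernel, and there are many to choose from. They include the gamma kernel \cite{Chen}, the lognormal and Birnbaum--Saunders kernels \cite{JinKawczak}, and the inverse Gaussian kernel \cite{Scaillet}. At the point $x$ and with bandwidth $h$, their variances have order $hx$, $hx^2$ and $hx^3$, respectively. Lyu, Ouimet and Feng \cite{LOF} recently introduced the Tweedie kernel, whose variance is $hx^p$ with $1<p<2$. They choose $p$ by cross-validation and report their largest gains for a target with a spike near zero and a long right tail. The optimal pointwise error in their Corollary~3.3, however, does not depend on $p$. This leaves open the question behind their construction: how should smoothing vary along the half-line when the spike and the tail are unknown?

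Existing minimax theory for asymmetric kernels does not settle this question. It concerns bounded H\"older densities with compact support; see \cite{BK} for beta kernels, \cite{BGKO} for Dirichlet kernels and \cite{Ouimet} for gamma kernels. On those classes the gamma kernel is already rate optimal under squared error. For unbounded densities, consistency of asymmetric kernel estimators is studied in \cite{BS}, posterior $L^1$ rates for gamma mixtures in \cite{BR}, and $L^2$ model selection in \cite{Birge}. The balance between boundary and tail is discussed by Geenens \cite{Geenens}, and is addressed in \cite{WMR} by fitting a power transformation to the data. Rates that depend on the local size of the density appear in \cite{PR}. The closest work is that of Duval and Schmisser \cite{DS}, who study variable bandwidths and a Lepski-type local selector for densities with isolated irregularities. Their Example~5 bounds the squared error at a pole $x^{-\gamma}$, using a bandwidth that is a power of $x$ with an exponent depending on $\gamma$.

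The following informal calculation suggests that the exponent need not depend on the target. Suppose that about $N\geq1$ of the $n$ observations fall in $[x,2x]$, where the density has two derivatives. The best kernel width there is $xN^{-1/5}$, and the interval contributes $n^{-2}N^{6/5}/x$ to the squared error. If the best possible total error is $n^{-2}T$, then $N\lesssim(Tx)^{5/6}$ at every location. The intervals that matter are those where this ceiling is nearly reached, and they all call for a width near $T^{-1/6}x^{5/6}$. This is the width of a Tweedie kernel with power $5/3$. The target enters only through the number $T$.

In this paper, we turn that calculation into matching upper and lower bounds. We find the minimax $L^q$ risk under an arbitrary bound on the distribution function. We show that one Tweedie power, with an explicit data-driven bandwidth, attains all these risks up to a small power of $\log n$. We then prove that this power of $\log n$ is the best possible for any kernel family ordered by a bandwidth. We also prove that a variance function with any other exponent incurs a polynomial loss. The lower bounds use only the width of a kernel, so they cover all the kernels named above. Thus, as far as rates are concerned, the power should be matched to the loss and the smoothness, and the bandwidth alone takes care of the shape.

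Section~\ref{sec:estimator} defines the estimator and the bandwidth rule. Section~\ref{sec:main} states the main results. Section~\ref{sec:comparison} compares the standard kernels under squared error, and Section~\ref{sec:conclusion} concludes. Auxiliary results are collected in Appendix~\ref{app:aux}, and the main results are proved in Appendix~\ref{app:proofs}.

\section{Semicontinuous data and trimmed Tweedie kernel estimator}\label{sec:estimator}

Let $X,X_1,\ldots,X_n$ be i.i.d.\ on $[0,\infty)$, with mass $p_0$ at zero and Lebesgue subdensity $g$ on $(0,\infty)$. The case $p_0=0$ is allowed. The atom is estimated by the proportion $\widehat p_0$ of zeros, so the target is $g$. We write
\[
G(x)=\PP(0<X\leq x),\qquad \|f\|_q^q=\int_0^\infty|f(x)|^q\,\rd x .
\]

Fix $p\in(1,2)$ and $h>0$, and put
\[
b=\{(2-p)h\}^{1/(2-p)},\qquad \lambda_x=(x/b)^{2-p},\qquad \alpha=\frac{2-p}{p-1},\qquad \beta_x=\frac{x}{\alpha\lambda_x}.
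\]
The Tweedie law with mean $x$ and variance $hx^p$ is that of a Poisson$(\lambda_x)$ sum of independent gamma variables with shape $\alpha$ and scale $\beta_x$ \cite{Jorgensen}. It has mass $e^{-\lambda_x}$ at zero and subdensity
\[
k_h(t;x)=e^{-\lambda_x}\sum_{j\geq1}\frac{\lambda_x^j}{j!}\,\frac{t^{j\alpha-1}e^{-t/\beta_x}}{\Gamma(j\alpha)\beta_x^{j\alpha}},\qquad t>0 .
\]
The estimator of \cite{LOF} is
\begin{equation}\label{eq:original}
\widehat g_h(x)=\widehat p_0\,e^{-\lambda_x}+\frac1n\sum_{i:X_i>0}k_h(X_i;x),\qquad x>0 .
\end{equation}
The length $b$ is the size of the boundary layer, and we use it interchangeably with $h$.

As $t\to0$, $k_h(t;x)$ has order $t^{\alpha-1}$. Hence \eqref{eq:original} has infinite variance when $p\geq5/3$ and $g(0+)>0$. To obtain bounds in expectation, we drop the observations in $[0,b]$. For a smoothness level $s>0$, let $m=\lceil s/2\rceil$, and let $c_1,\ldots,c_m$ solve the Vandermonde system $\sum_lc_l\,l^{-i}=\ind(i=0)$, $0\leq i<m$. Define
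\begin{equation}\label{eq:trimmed}
\tK_b(t;x)=\ind(t>b)\sum_{l=1}^mc_l\,k_{h/l}(t;x),\qquad \tg_b(x)=\frac1n\sum_{i=1}^n\tK_b(X_i;x),\qquad \tg_\infty=0 .
\end{equation}
For $s\leq2$, this is the nonnegative estimator $n^{-1}\sum_{i:X_i>b}k_h(X_i;x)$. For $s>2$, the linear combination is the classical extrapolation device of \cite{Butzer,May}. Corollary~\ref{cor:original} returns to the untrimmed estimator.

Given $s$ and a loss exponent $q>1$, set
\begin{equation}\label{eq:exponents}
p_*=2-\frac{2(q-1)}{q(s+1)},\qquad \nu=\frac{q(s+1)}{2s+1},\qquad \tau=\frac{q-1}{\nu},\qquad \kappa=\frac{s}{(s+1)(2s+1)} .
\end{equation}
Let $Y_1\leq\dots\leq Y_{n_+}$ be the positive observations in increasing order. For a number $\rho\geq1$, the bandwidth rule is
\begin{equation}\label{eq:rule}
\hT=\sum_{k=\lceil q\rceil}^{n_+}\frac{k^{\nu-1}}{Y_k^{q-1}},\qquad \hb=\min\bigl\{2^j:\ j\in\mathbb Z,\ 2^j\geq(\rho/\hT)^{1/(q-1)}\bigr\},
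\end{equation}
with $\hb=\infty$ if the sum is empty. In the main case $s=q=2$,
\[
p_*=\frac53,\qquad \tau=\frac56,\qquad \kappa=\frac2{15},\qquad \hT=\sum_{k=2}^{n_+}\frac{k^{1/5}}{Y_k},\qquad \widehat h=3\,\hb^{\,1/3}.
\]

\section{Main results}\label{sec:main}

Spikes and tails may occur at any scale. We therefore measure smoothness near $x$ relative to $x$ itself and to the mass accumulated up to that scale.

\begin{assumption}\label{ass:parameters}
The parameters satisfy $1<q<\infty$, $s>\max(0,1-2/q)$ and $L\geq L_0(s)$, where $L_0(s)$ is the constant in Lemma~\ref{lem:test}.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For every $x>0$, there is a polynomial $P_x$ of degree less than $s$ such that
\[
|g(xu)-P_x(u)|\leq L\,\frac{G(4x)}{x}\,|u-1|^s,\qquad 1/2\leq u\leq2 .
\]
\end{assumption}

Assumption~\ref{ass:parameters} is in force throughout. Its condition on $s$ ensures that $p_*\in(1,2)$, and it is no restriction when $q\leq2$ or $s\geq1$. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ depend only on $(s,q,L)$, and on $p$ when $p$ is free.

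Let $\GG=\GG(s,L)$ be the class of subdensities satisfying Assumption~\ref{ass:smooth}. It is closed under rescaling, zero inflation and mixing, with no change in $L$. By Taylor's theorem and \eqref{eq:coefficients} below, $g$ belongs to $\GG(s,L)$ for some $L$ whenever $x^{k+1}|g^{(k)}(x)|/G(2x)$ is bounded for an integer $k\geq s$. This covers the gamma, Weibull, lognormal, Lomax and Tweedie densities, all scale mixtures of any one of them, and the four simulation designs of \cite{LOF}. No moment condition or bound on $g$ is imposed.

An \emph{envelope} is a nondecreasing function $H:(0,\infty)\to[0,1]$ with $0<\int_0^\infty\{H(x)/x\}^q\,\rd x<\infty$. By Hardy's inequality, $G$ is itself an envelope for every nonzero $g\in L^q$. Define
\begin{equation}\label{eq:Psi}
\GG(H)=\{g\in\GG:G\leq H\},\qquad \Psi_n(H)=\int_0^\infty\left\{\frac{H(x)}{x}\right\}^q\{1\vee nH(x)\}^{-qs/(2s+1)}\,\rd x .
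\end{equation}
The first result identifies $\Psi_n(H)$ as the benchmark for all estimators.

\begin{theorem}\label{thm:minimax}
For every $n\geq1$ and every envelope $H$,
\[
\inf_{\widehat g}\sup_{g\in\GG(H)}\EE\|\widehat g-g\|_q^q\asymp\Psi_n(H),
\]
where the infimum is over all estimators.
\end{theorem}

For example, densities of order $x^{-\gamma}$ near zero correspond to $H_\gamma(x)=1\wedge x^{1-\gamma}$, where we take $-1<\gamma<1/q$. Direct integration gives, for $n\geq3$ and with constants depending on $\gamma$,
\begin{equation}\label{eq:power.rates}
\Psi_n(H_\gamma)\asymp
\begin{cases}
n^{-qs/(2s+1)}, & \gamma<1-\tau,\\
n^{-qs/(2s+1)}\log n, & \gamma=1-\tau,\\
n^{-(1-q\gamma)/(1-\gamma)}, & \gamma>1-\tau .
\end{cases}
\end{equation}
For $q=2$ and integer $s$, these powers of $n$ appear as upper bounds in \cite[Example~5]{DS}.

The next theorem shows that the power $p_*$ nearly attains the benchmark for all envelopes.

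\begin{theorem}\label{thm:upper}
Let $p=p_*$, $n\geq3$ and $\rho\geq1$. Let $H$ be an envelope and $g\in\GG(H)$. Take either the nonrandom value $b=b_H=[\rho/\{n^q\Psi_n(H)\}]^{1/(q-1)}$ or the data-driven value $b=\hb$. Then
\begin{equation}\label{eq:upper}
\EE\|\tg_b-g\|_q^q\leq C\left\{\rho^{s/(s+1)}+\left(\frac{\log n}{\rho}\right)^{1/(2s+2)}\right\}\Psi_n(H).
\end{equation}
In particular, if $\rho=(\log n)^{1/(2s+1)}$, then
\[
\EE\|\tg_{\hb}-g\|_q^q\leq C(\log n)^{\kappa}\,\Psi_n(G)\qquad\text{for every }g\in\GG\cap L^q .
\]
If $H=H_\gamma(\cdot/\xi)$ with $\xi>0$ and $\gamma\neq1-\tau$, then $\log n$ in \eqref{eq:upper} may be replaced by a constant depending on $\gamma$. The choice $\rho=1$ is thus rate optimal on all these classes simultaneously.
\end{theorem}

The rule \eqref{eq:rule} uses neither $H$ nor $L$. To compare it with other methods, call a \emph{kernel} any measurable function $K:[0,\infty)\times(0,\infty)\to\mathbb R$ such that each $K(\cdot\,;x)$ is locally integrable on $(0,\infty)$. Its estimator and its \emph{width} are
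\[
\widehat g_K(x)=\frac1n\sum_{i=1}^nK(X_i;x),\qquad w_K(x)=\inf\left\{w\in(0,x):\int_{x-w}^{x+w}|K(t;x)|\,\rd t\geq\frac12\right\},
\]
with $w_K(x)=x$ if the set is empty. A family $\{K_h:h>0\}$ is \emph{ordered} if there is a constant $A$ such that $w_{K_h}\leq Aw_{K_{h'}}$ whenever $h\leq h'$. It has \emph{variance function} $V>0$ if
\[
w_{K_h}(x)\asymp x\wedge\sqrt{hV(x)}\quad(h,x>0),\qquad V(t)\asymp V(x)\quad(x\leq t\leq2x),
\]
with constants that may depend on the family. Such a family is ordered. Finally, the \emph{price} of a set $\KK$ of kernels is
\[
\Pi_n(\KK)=\sup_H\ \inf_{K\in\KK}\ \sup_{g\in\GG(H)}\frac{\EE\|\widehat g_K-g\|_q^q}{\Psi_n(H)} .
\]
It is the worst loss of efficiency when the kernel is tuned with knowledge of $n$ and $H$.

\begin{theorem}\label{thm:lower}
In the following statements, $n$ is sufficiently large and $c>0$ may depend on $\KK$.
\begin{enumerate}[(a)]
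\item If $\KK$ is a finite union of ordered families, then $\Pi_n(\KK)\geq c(\log n)^\kappa$.
\item If $\KK$ has variance function $V$ and $\Pi_n(\KK)\leq n^{\oo(1)}$, then $V(x)=x^{p_*+\oo(1)}$ both as $x\to0$ and as $x\to\infty$.
\item Suppose that $\KK$ has variance function $x^p$ for some real $p\neq p_*$. Put $\Delta=|p-p_*|/(2\tau)$. Then
\[
\Pi_n(\KK)\geq c\,n^{\frac{qs}{2s+1}\frac{\Delta}{1+\Delta}},\qquad \inf_{K\in\KK}\ \sup_{g\in\GG(H_{1-\tau})}\EE\|\widehat g_K-g\|_q^q\geq c\,n^{-\frac{qs}{2s+1}\frac{1}{1+\Delta}} .
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:kernel}, the Tweedie kernels have variance function $x^p$, with or without trimming. The last two theorems therefore determine the optimal price.

\begin{corollary}\label{cor:price}
The family $\{\tK_b:b>0\}$ with $p=p_*$ satisfies $\Pi_n\asymp(\log n)^\kappa$ as $n\to\infty$. This order is the smallest possible among finite unions of ordered families. In particular, it cannot be reduced by also tuning $p$ over a fixed finite grid.
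\end{corollary}

In the main case, trimming is needed only for bounds in expectation.

\begin{corollary}\label{cor:original}
Let $s=q=2$, $p=5/3$, $1\leq\rho\leq\log n$ and $\widehat h=3\,\hb^{\,1/3}$. Fix an envelope $H$ and a nonzero $g\in\GG(H)$. Then the integrated squared error $\|\widehat g_{\widehat h}-g\|_2^2$ of the untrimmed estimator \eqref{eq:original} is $\OO_{\PP}$ of the right-hand side of \eqref{eq:upper}. The improvement for the envelopes $H_\gamma(\cdot/\xi)$ also carries over.
\end{corollary}

For $q=2$, the power $p_*=(2s+1)/(s+1)$ runs through the whole range $(1,2)$ as $s$ runs through $(0,\infty)$, and the gamma shape is $\alpha=1/s$. This gives a precise role to data-driven selection of the power: it adapts to the smoothness. Put $k=\lceil\log n\rceil$. For $1\leq i\leq k$, let $f_i$ be the estimator $\tg_{\hb}$ computed from the first $\lfloor n/2\rfloor$ observations, with $q=2$, $\rho=1$, smoothness $2i/k$ and the corresponding power $p_*$. Let $\widehat f$ minimize
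\[
\|f\|_2^2-\frac{2}{\lceil n/2\rceil}\sum_{j>\lfloor n/2\rfloor:\,X_j>0}f(X_j)\qquad\text{over }f\in\{f_1,\ldots,f_k\}.
\]

\begin{corollary}\label{cor:adaptive}
Let $q=2$ and $s\in(0,2]$. Then $\|\widehat f-g\|_2^2=\OO_{\PP}\{\Psi_n(G)\log n\}$, uniformly over $g\in\GG(s,L)\cap L^2$. The estimator $\widehat f$ uses none of $s$, $L$ and $G$.
\end{corollary}

\section{Comparison of kernels under squared error}\label{sec:comparison}

Variance functions are easy to identify. Put $\sigma^2=hx^p$. Suppose that a probability kernel is bounded by $C/(x\wedge\sigma)$ on $[x/2,2x]$, and that its second moment about $x$ is at most $C\sigma^2$ whenever $\sigma\leq x$. The first property bounds the width from below, and Chebyshev's inequality bounds it from above. The family then has variance function $x^p$. This applies to the standard kernels, after reparametrizing the bandwidth if necessary.

Take $s=q=2$ and $H(x)=1\wedge x^{5/6}$. The minimax risk over $\GG(H)$ has order $n^{-4/5}\log n$. The lower bound in Theorem~\ref{thm:lower}(c) is $n^{-4/(5+|3p-5|)}$, which yields Table~\ref{tab:rates}.

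\begin{table}[ht]
\centering
\caption{Maximal mean integrated squared error over $\GG(H)$ for $H(x)=1\wedge x^{5/6}$ and $s=2$. The lower bounds hold for every nonrandom bandwidth.}
\label{tab:rates}
\begin{tabular}{lcl}
\toprule
Kernel & Power $p$ & Risk\\
\midrule
Gaussian & $0$ & $\gtrsim n^{-2/5}$\\
Gamma & $1$ & $\gtrsim n^{-4/7}$\\
Tweedie & $3/2$ & $\gtrsim n^{-8/11}$\\
Trimmed Tweedie with rule \eqref{eq:rule} & $5/3$ & $\lesssim n^{-4/5}(\log n)^{17/15}$\\
Lognormal, Birnbaum--Saunders & $2$ & $\gtrsim n^{-2/3}$\\
Inverse Gaussian & $3$ & $\gtrsim n^{-4/9}$\\
\bottomrule
\end{tabular}
\end{table}

The power $5/3$ is also singled out by one ordinary distribution, with no supremum over a class.

\begin{proposition}\label{prop:gamma}
Let $s=2$ and $g(x)=(1-p_0)x^{-1/6}e^{-x}/\Gamma(5/6)$ with $p_0<1$. Then, as $n\to\infty$ and with constants depending on $(p,p_0)$,
\[
\inf_{b>0}\EE\|\tg_b-g\|_2^2\asymp
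\begin{cases}
n^{-4/(10-3p)}, & 1<p<5/3,\\
n^{-4/5}\log n, & p=5/3,\\
n^{-(24-12p)/(25-12p)}, & 5/3<p<2 .
\end{cases}
\]
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

Requiring one bandwidth to handle every spike and tail determines the exponent of the variance function. Under Assumption~\ref{ass:parameters}, that exponent lies strictly between those of the gamma and lognormal kernels, in the range supplied by the Tweedie family. The gain in rate comes from the variance function. It does not come from the zero observations, which \eqref{eq:trimmed} discards.

The results concern orders of magnitude. The constant in \eqref{eq:rule} has not been calibrated, and no numerical study is reported. Theorem~\ref{thm:lower} concerns nonrandom tuning and does not restrict locally adaptive procedures. Open problems include the optimal logarithmic factor when $s$ is unknown, and the endpoint losses $q=1$ and $q=\infty$, for which \eqref{eq:exponents} suggests the powers $2$ and $2s/(s+1)$.

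\appendix

\section{Auxiliary results}\label{app:aux}

In both appendices, write
\[
r=\frac{q-1}{q(s+1)},\qquad \zeta=\frac1{2s+2},\qquad \varphi(y)=y^q\wedge y^\nu,\qquad H^*(x)=\sum_{i\geq0}4^{-i}H(2^ix),
\]
and define $G^*$ in the same way. For an envelope $H$, put
\[
T=n^q\Psi_n(H)=\int_0^\infty\varphi(nH(x))\,x^{-q}\,\rd x .
\]
When $p=p_*$, one has $\lambda_x^{1/2}=(x/b)^r$. We use the following consequences of \eqref{eq:exponents} without comment:
\[
\frac{rq}{2}=(q-1)\zeta,\quad q-\nu=\frac{qs}{2s+1}=2s\zeta\nu,\quad \frac q{2\nu}=1-\zeta,\quad \tau=r(2s+1)<2,\quad \kappa=\frac{2s\zeta}{2s+1}.
\]
Dyadic decomposition gives
\begin{equation}\label{eq:Gstar}
G(4x)\leq16\,G^*(x),\qquad \int_0^\infty(1\wedge x/t)^2g(t)\,\rd t\leq4\,G^*(x).
\end{equation}

\begin{lemma}[Global bounds for Tweedie kernels]\label{lem:kernel}
Let $p\in(1,2)$. For all $h,t,x>0$,
\begin{equation}\label{eq:lognormal}
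k_h(t;x)\leq C\,t^{-1}\lambda_t^{1/2}\exp\{-c\lambda_t\log^2(x/t)\}.
\end{equation}
Moreover, for every $a\geq0$,
\begin{align}
|\tK_b(t;x)|&\leq C\,x^{-1}(1\vee\lambda_x)^{1/2}, && t\in[x/2,2x],\label{eq:near}\\
|\tK_b(t;x)|&\leq C_a\,x^{-1}(1\vee\lambda_x)^{-a}(1\wedge x/t)^2, && t\notin[x/2,2x],\label{eq:far}\\
|\tK_b(t;x)|&\leq C\,b^{-1}(1\wedge b/t)^2, && x\leq b,\label{eq:layer}
\end{align}
and
\begin{equation}\label{eq:norm}
|\tK_b(t;x)|\leq C/b,\qquad \|\tK_b(t;\cdot)\|_q^q\leq C\,b^{1-q}.
\end{equation}
The kernels of \eqref{eq:original} and \eqref{eq:trimmed} both have variance function $x^p$.
\end{lemma}

\begin{proof}
Let $v=\log(x/t)$. Then $\lambda_x=\lambda_te^{(2-p)v}$ and $t/\beta_x=\alpha\lambda_te^{-(p-1)v}$, so $\lambda_x(t/\beta_x)^\alpha=\lambda_t(\alpha\lambda_t)^\alpha$. Hence
\begin{equation}\label{eq:series}
k_h(t;x)=\frac{e^{-\lambda_x-t/\beta_x}}{t}\sum_{j\geq1}\frac{\lambda_t^j(\alpha\lambda_t)^{j\alpha}}{j!\,\Gamma(j\alpha)}
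=\frac{e^{-\lambda_t\Phi(v)}}{t}\sum_{j\geq1}\frac{e^{-\lambda_t}\lambda_t^j}{j!}\,\frac{e^{-\alpha\lambda_t}(\alpha\lambda_t)^{j\alpha}}{\Gamma(j\alpha)},
\end{equation}
where $\Phi(v)=e^{(2-p)v}+\alpha e^{-(p-1)v}-1-\alpha$. Stirling's lower bound gives $e^{-y}y^a/\Gamma(a)\leq\{a/(2\pi)\}^{1/2}$ for all $a,y>0$. By Jensen's inequality, the last sum is at most $\{\alpha\lambda_t/(2\pi)\}^{1/2}$. Also $\Phi(0)=\Phi'(0)=0$ and $\Phi''\geq(2-p)^2\wedge\alpha(p-1)^2$. This proves \eqref{eq:lognormal}.

The right-hand side of \eqref{eq:lognormal} also bounds $|\tK_b(t;x)|$, up to a constant. This gives \eqref{eq:near}, for $k_h$ as well as for $\tK_b$. For the other bounds we may assume that $t>b$, so that $\lambda_t\geq1$. If $|v|\geq\log2$, then $2\lambda_tv^2\geq\lambda_t\log^22+v^2$, and the majorant is at most $C_at^{-1}\lambda_t^{-a}e^{-cv^2/2}$. Since $t^{-1}=e^v/x$ and $\lambda_t\geq e^{-|v|}(1\vee\lambda_x)$, we obtain \eqref{eq:far}. For $x\leq b<t$, the majorant is at most its value at $x=b$, which gives \eqref{eq:layer}. Integrating its $q$th power with $\rd x=te^v\rd v$ gives at most $C(\lambda_t^{1/2}/t)^{q-1}$. As $\lambda_t^{1/2}/t\leq1/b$, \eqref{eq:norm} follows.

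By \eqref{eq:near}, both widths are at least $cx(1\vee\lambda_x)^{-1/2}$. When $\lambda_x$ exceeds a large constant, Chebyshev's inequality and $\sum_lc_l=1$ show that they are at most $Cx\lambda_x^{-1/2}$. They never exceed $x$, and $x^2/\lambda_x=(2-p)hx^p$. This proves the last claim.
\end{proof}

\begin{lemma}[Pointwise bias and moments]\label{lem:pointwise}
Let $p\in(1,2)$ and $g\in\GG$. Then $g(x)\leq CG(4x)/x$, and
\begin{equation}\label{eq:bias}
|\EE\tK_b(X;x)-g(x)|\leq C(1\vee\lambda_x)^{-s/2}\,G^*(x)/x,\qquad x>0 .
\end{equation}
For real $k\geq1$ and $y=x\vee b$,
\begin{equation}\label{eq:moments}
\EE|\tK_b(X;x)|^k\leq C_k\,\lambda_y^{(k-1)/2}\,G^*(y)/y^k .
\end{equation}
\end{lemma}

\begin{proof}
Write $P_x(u)=\sum_{j<s}a_j(u-1)^j$, so that $a_0=g(x)$. Assumption~\ref{ass:smooth} gives $\int_{1/2}^2|P_x|\leq CG(4x)/x$. All norms on polynomials of bounded degree are equivalent, and so
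\begin{equation}\label{eq:coefficients}
\max_j|a_j|+\sup_{[x/2,2x]}g\leq CG(4x)/x .
\end{equation}
By \eqref{eq:far} and \eqref{eq:Gstar}, the region $t\notin[x/2,2x]$ contributes at most $C_a(1\vee\lambda_x)^{-a}G^*(x)/x$ to $\EE|\tK_b(X;x)|$. The remaining region contributes at most $CG^*(x)/x$, by \eqref{eq:coefficients} and $\int k_{h/l}(t;x)\,\rd t\leq1$. This proves \eqref{eq:bias} for $x\leq2b$. For $x\geq b$ one has $\sup_t|\tK_b(t;x)|\leq C\lambda_x^{1/2}/x$, so it also proves \eqref{eq:moments}. For $x<b$, \eqref{eq:moments} follows from \eqref{eq:layer} and \eqref{eq:Gstar}.

It remains to prove \eqref{eq:bias} for $x>2b$, where trimming does not affect $[x/2,2x]$. Let $xU_l$ have the Tweedie law with mean $x$ and dispersion $h/l$. The $j$th cumulant of $U_l$ is $(l\lambda_x)^{1-j}\Gamma(\alpha+j)/\{\alpha^j\Gamma(\alpha)\}$. Thus, for $j\geq1$, $\EE(U_l-1)^j$ is a polynomial in $(l\lambda_x)^{-1}$ whose coefficients depend only on $(j,\alpha)$ and whose terms have degree at least $j/2$. Since $\lambda_x\geq1$, the choice of the $c_l$ and Lyapunov's inequality give
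\[
\Bigl|\sum_lc_l\,\EE(U_l-1)^j\Bigr|\leq C\lambda_x^{-m}\quad(1\leq j<s),\qquad \EE|U_l-1|^s\leq C\lambda_x^{-s/2}.
\]
By Assumption~\ref{ass:smooth} and \eqref{eq:coefficients},
\[
|g(xu)\ind(1/2\leq u\leq2)-P_x(u)|\leq C|u-1|^s\,G(4x)/x,\qquad u\geq0 .
\]
Evaluate at $u=U_l$, take expectations and sum with weights $c_l$. The contribution of $[x/2,2x]$ to $\EE\tK_b(X;x)$ then differs from $g(x)$ by at most $C\lambda_x^{-s/2}G(4x)/x$.
\end{proof}

\begin{lemma}[Envelope inequalities]\label{lem:envelope}
Let $H$ be an envelope and $x_j=2^j$, $j\in\mathbb Z$. Then
\begin{gather}
\varphi(nH(x))\leq(q-1)Tx^{q-1},\label{eq:ceiling}\\
\int_0^\infty\varphi(nH^*(x))\,x^{-q}\,\rd x\leq CT,\qquad \varphi(nH^*(x))\leq CTx^{q-1},\label{eq:Hstar}\\
T\leq C\sum_{j\in\mathbb Z}\varphi\bigl(n\{H(x_j)-H(x_{j-1})\}\bigr)\,x_j^{1-q}.\label{eq:hardy}
\end{gather}
If $p=p_*$ and $g\in\GG$, then for every $b\in(0,\infty]$,
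\begin{equation}\label{eq:integrated.bias}
B(b):=\|\EE\tg_b-g\|_q^q\leq C\int_0^\infty\{G(x)/x\}^q(1\vee x/b)^{-rsq}\,\rd x .
\end{equation}
\end{lemma}

\begin{proof}
Restricting the integral $T$ to $(x,\infty)$ and using monotonicity gives \eqref{eq:ceiling}. The function $\varphi^{1/q}$ is concave and vanishes at zero, so it is subadditive. Since $\nu/q>1/2$, it also satisfies $\varphi^{1/q}(4^{-i}y)\leq2^{-i}\varphi^{1/q}(y)$. By Minkowski's inequality, the $q$th root of the integral in \eqref{eq:Hstar} is at most $\sum_i2^{-i}2^{i(1-1/q)}T^{1/q}$. The second part of \eqref{eq:Hstar} again follows from monotonicity.

Put $m_j=H(x_j)-H(x_{j-1})$. An envelope satisfies $H(0+)=0$, so $H(x_j)=\sum_{i\geq0}m_{j-i}$. Subadditivity and Minkowski's inequality give
\[
T^{1/q}\leq C\Bigl\{\sum_j\varphi(nH(x_j))x_j^{1-q}\Bigr\}^{1/q}\leq C\sum_{i\geq0}2^{-i(1-1/q)}\Bigl\{\sum_j\varphi(nm_j)x_j^{1-q}\Bigr\}^{1/q}.
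\]

Finally, let $w(x)=x^{-1}(1\vee x/b)^{-rs}$. Lemma~\ref{lem:pointwise} gives $B(b)\leq C\|wG^*\|_q^q$, also for $b=\infty$. Since $w(2^{-i}x)\leq2^{i(1+rs)}w(x)$ and $1+rs-1/q=\tau<2$, we have $\|wG^*\|_q\leq\sum_i4^{-i}2^{i\tau}\|wG\|_q\leq C\|wG\|_q$.
\end{proof}

\begin{lemma}[Stochastic error]\label{lem:stochastic}
Let $p=p_*$, $n\geq3$ and $g\in\GG(H)$. Put $S_b=n(\tg_b-\EE\tg_b)$ and $\omega=b^{1-q}$. There is a finite set $\Theta\subset(0,1)$, depending only on $(s,q)$, such that
\[
\EE\|S_b\|_q^q\leq C\,T^{1-\zeta}(J\omega)^\zeta+C\sum_{\theta\in\Theta}T^\theta\omega^{1-\theta},\qquad J=\log n .
\]
If $H=H_\gamma(\cdot/\xi)$ with $\gamma\neq1-\tau$, then $J$ may be taken to be a constant depending on $\gamma$.
\end{lemma}

\begin{proof}
Jensen's inequality for $q\leq2$, and Rosenthal's inequality \cite{Rosenthal} for $q>2$, give
\begin{equation}\label{eq:rosenthal}
\EE|S_b(x)|^q\leq C\{n\EE\tK_b(X;x)^2\}^{q/2}+C\,\ind(q>2)\,n\EE|\tK_b(X;x)|^q .
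\end{equation}
Let $N=nH^*$ and insert \eqref{eq:moments}. Since $N$ is nondecreasing, the integral of the resulting bound over $(0,b)$ is at most a constant times its integral over $(b,2b)$. Therefore
\begin{equation}\label{eq:two.integrals}
\EE\|S_b\|_q^q\leq C\int_b^\infty N^{q/2}(\omega x^{q-1})^\zeta\,\frac{\rd x}{x^q}+C\,\ind(q>2)\int_b^\infty N\,(\omega x^{q-1})^r\,\frac{\rd x}{x^q}.
\end{equation}
We use repeatedly that $\int_b^\infty(\omega x^{q-1})^ax^{-q}\,\rd x=\omega/\{(q-1)(1-a)\}$ for $a<1$.

\begin{enumerate}[(i)]
\item The first integral on $\{N\leq1\}$. Here $N^{q/2}=\varphi(N)^{1/2}$. The Cauchy--Schwarz inequality, \eqref{eq:Hstar} and $2\zeta<1$ give the bound $C(T\omega)^{1/2}$.

\item The first integral on $\{N>1\}$. Here $N^{q/2}=\varphi(N)^{1-\zeta}$. With $f(x)=\varphi(N(x))x^{1-q}$, the contribution is at most
\[
\omega^\zeta\int_{\{N>1\}}f(x)^{1-\zeta}\,\frac{\rd x}{x}.
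\]
Let $x_*=T^{-1/(q-1)}$. By \eqref{eq:Hstar}, $\int f(x)\,\rd x/x\leq CT$, and $N(x)>1$ forces $x\geq cx_*$. H\"older's inequality bounds the integral over $[cx_*,n^{1/\tau}x_*]$ by $CT^{1-\zeta}(\log n)^\zeta$. Beyond this interval, use $f(x)\leq Cn^\nu x^{1-q}$ to obtain the bound $CT^{1-\zeta}$.

If $H=H_\gamma(\cdot/\xi)$, then $H\leq H^*\leq C_\gamma H$ because $1-\gamma<2$. On $\{N>1\}$, the function $f$ is then comparable to a multiple of $x^{\nu(1-\gamma-\tau)}$ to the left of $\xi$, and to a multiple of $x^{1-q}$ to the right. If $\gamma\neq1-\tau$, both exponents are nonzero. The integral is then at most $C_\gamma\sup f^{1-\zeta}\leq C_\gamma T^{1-\zeta}$.

\item The second integral, for $q>2$. By \eqref{eq:Hstar}, $N\leq C(Tx^{q-1})^{1/q}+C(Tx^{q-1})^{1/\nu}$. Moreover, $1/q+r<1/\nu+r=(2s+q)/(qs+q)<1$. The integral is thus at most $C\sum_{\theta\in\{1/q,1/\nu\}}T^\theta\omega^{1-\theta}$.\qedhere
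\end{enumerate}
\end{proof}

All the lower bounds over classes use the following construction. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with support in $(0,1)$ and with $\chi=1$ on $[0.1,0.9]$. For finitely many $j\in\mathbb Z$, take masses $m_j>0$ with $\sum_jm_j\leq1$, and integers $D_j\geq1$. Recall that $x_j=2^j$. Split $I_j=[1.25x_j,1.75x_j]$ into $D_j$ cells of length $\ell_j=x_j/(2D_j)$. Let $\chi_{ji}$ be $\chi$ transported affinely from $[0,1]$ to the $i$th cell. For signs $\sigma_{ji}\in\{-1,1\}$, define
\begin{equation}\label{eq:test}
g_\sigma(x)=\sum_j\frac{m_j}{2x_j}\left\{\chi\Bigl(\frac{x}{x_j}-1\Bigr)+\frac{D_j^{-s}}{2}\sum_{i=1}^{D_j}\sigma_{ji}\chi_{ji}(x)\right\},
\end{equation}
and put the remaining probability at zero.

\begin{lemma}[Test densities]\label{lem:test}
There is a constant $L_0(s)$ such that every $g_\sigma$ belongs to $\GG(s,L_0(s))$. The atom at zero is at least $1/4$, and
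\[
\int_0^xg_\sigma\leq\sum_{j:x_j\leq x}m_j,\qquad \frac{m_j}{4x_j}\leq g_\sigma\leq\frac{3m_j}{4x_j}\quad\text{on }[1.1x_j,1.9x_j].
\]
\end{lemma}

\begin{proof}
The $j$th term is nonnegative, is supported in $(x_j,2x_j)$, and has mass between $m_j/4$ and $3m_j/4$. All claims but the first follow directly. The bumps $\chi_{ji}$ have disjoint supports. Hence the expression in braces, as a function of $x/x_j$, has $s$-H\"older norm bounded by a constant depending only on $s$. At most three terms are nonzero on $[x/2,2x]$. Each has $x/4<x_j\leq2x$, and so $m_j\leq4\int_0^{4x}g_\sigma$. Taylor's theorem now gives Assumption~\ref{ass:smooth}.
\end{proof}

\begin{lemma}[Risk of an arbitrary kernel]\label{lem:linear}
Let $K$ be a kernel. Let $\delta_j\in(0,2)$ be the smallest median of $w_K(x)/x_j$ when $x$ is uniform on $I_j$. For any masses $m_j$ as above, there are $(D_j)$ and $\sigma$ such that
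\[
\EE_{\sigma}\|\widehat g_K-g_\sigma\|_q^q\geq c\sum_jm_j^qx_j^{1-q}\min\bigl\{1,\ \delta_j^{sq}+(nm_j\delta_j)^{-q/2}\bigr\}.
\]
\end{lemma}

\begin{proof}
Take $D_j=\lceil1/\delta_j\rceil\leq3/\delta_j$, so that $\ell_j<\delta_jx_j$. Let $e(x)$ be the average of $\EE_\sigma|\widehat g_K(x)-g_\sigma(x)|$ over all $\sigma$. By Jensen's inequality, it suffices to bound each $\int_{I_j}e^q$ from below.

\begin{enumerate}[(i)]
\item Wide kernels are biased. On at least $3/10$ of $I_j$, we have both $w_K(x)\geq\delta_jx_j$ and $\chi_{ji}(x)=1$ for some $i$. At such a point, $\int|K(t;x)|\chi_{ji}(t)\,\rd t<1/2$. The bias at $x$ is an affine function of $\sigma$, and the coefficient of $\sigma_{ji}$ is
\[
\frac{m_jD_j^{-s}}{4x_j}\left\{\int K(t;x)\chi_{ji}(t)\,\rd t-1\right\}.
\]
The average absolute bias is at least the modulus of this coefficient. Hence $e(x)\geq c\,\delta_j^sm_j/x_j$. If $\delta_j>1/20$, this already gives the required bound on $I_j$.

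\item Narrow kernels are noisy. Suppose that $\delta_j\leq1/20$. On at least half of $I_j$, we have $w_K(x)\leq\delta_jx_j$. Fix such an $x$ and any $\sigma$. The window $W=[x-2\delta_jx_j,x+2\delta_jx_j]$ lies in $[1.1x_j,1.9x_j]$ and satisfies $\int_W|K(t;x)|\,\rd t\geq1/2$. Let $\mu=\EE_\sigma K(X;x)$. If $|\mu|>m_j/x_j$, the absolute bias is at least $m_j/(4x_j)$. Otherwise $\int_W|K(t;x)-\mu|\,\rd t\geq1/4$. The variables $Z_i=K(X_i;x)-\mu$ then satisfy
\[
\EE_\sigma\{|Z_1|\ind(X_1\in W)\}\geq\frac{m_j}{16x_j},\qquad \PP_\sigma(X_1\in W)\leq3m_j\delta_j .
\]
Let $M$ be the number of observations in $W$. Apply the Marcinkiewicz--Zygmund inequality with exponent one \cite[Section~10.3]{ChowTeicher}, and then the Cauchy--Schwarz inequality:
\[
\EE_\sigma\Bigl|\sum_iZ_i\Bigr|\geq c\,\EE_\sigma\Bigl(\sum_iZ_i^2\Bigr)^{1/2}\geq c\,\EE_\sigma\sum_{i:X_i\in W}\frac{|Z_i|}{\sqrt M}\geq\frac{c\,nm_j}{x_j(1+nm_j\delta_j)^{1/2}} .
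\]
The last step conditions on $X_i$ and applies Jensen's inequality to the count of the other observations. Since $\EE_\sigma|\widehat g_K(x)-\mu|\leq2\EE_\sigma|\widehat g_K(x)-g_\sigma(x)|$, both cases give $e(x)\geq c(m_j/x_j)(1+nm_j\delta_j)^{-1/2}$.
\end{enumerate}
Integrating the $q$th powers of these two bounds completes the proof.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bound, let $p=p_*$ and $N(x)=nH^*(x)$, and let the bandwidth depend on $x$. If $N(x)\leq1$, estimate $g(x)$ by zero. The error is then at most $CN(x)/(nx)$ by Lemma~\ref{lem:pointwise}. Otherwise use $\tg_b(x)$, with $b$ chosen so that $\lambda_x^{1/2}=N(x)^{1/(2s+1)}$. By \eqref{eq:bias}, \eqref{eq:moments} and \eqref{eq:rosenthal}, the $q$th moment of the error is at most
\[
C\Bigl(\frac{N}{nx}\Bigr)^q\Bigl\{\lambda_x^{-sq/2}+(\lambda_x^{1/2}/N)^{q/2}+\ind(q>2)(\lambda_x^{1/2}/N)^{q-1}\Bigr\}\leq\frac{CN^\nu}{(nx)^q}.
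\]
In both cases the $q$th moment is at most $C\varphi(N(x))/(nx)^q$. Now integrate and use \eqref{eq:Hstar}.

For the lower bound, apply Assouad's method \cite[Section~2.7]{Tsybakov} to \eqref{eq:test}. Take $m_j=H(x_j)-H(x_{j-1})$ on any finite set of indices where this is positive, and $D_j=\lceil(nm_j)^{1/(2s+1)}\rceil$. By Lemma~\ref{lem:test}, $g_\sigma\in\GG(H)$. Let $\sigma$ and $\sigma'$ differ only at $(j,i)$. The squared Hellinger distance between the two laws of $X$ is at most
\[
Cm_jD_j^{-2s-1}+Cm_j^2D_j^{-2s-2}\leq C/n,
\]
where the second term comes from the atom. Their Hellinger affinity is also at least $1/4$, because of the atom. The affinity of the two sample laws is therefore bounded below, and so is the sum of the error probabilities of any test between them. On the cell in question, every estimator satisfies
\[
\int|\widehat g-g_\sigma|^q+\int|\widehat g-g_{\sigma'}|^q\geq2^{1-q}\int|g_\sigma-g_{\sigma'}|^q\geq c\,(m_jD_j^{-s}/x_j)^q\ell_j .
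\]
Average over $\sigma$ and sum over the cells. The minimax risk is at least
\[
c\sum_jm_j^qD_j^{-sq}x_j^{1-q}\geq c\,n^{-q}\sum_j\varphi(nm_j)x_j^{1-q}.
\]
Let the index set increase and apply \eqref{eq:hardy}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $J$ be as in Lemma~\ref{lem:stochastic}, and put
\[
v=T\{\rho^{2s\zeta}+(J/\rho)^\zeta\}\geq T,\qquad z=z(b)=\rho\,b^{1-q}/T .
\]
We must show that the risk is at most $Cn^{-q}v$. By Lemma~\ref{lem:stochastic}, there is $\varepsilon\in(0,1/2]$, depending only on $(s,q)$, such that
\begin{equation}\label{eq:Sb}
\EE\|S_b\|_q^q\leq Cv\,(z^\varepsilon+z^{1-\varepsilon}),\qquad b>0 .
\end{equation}

\begin{enumerate}[(i)]
\item The nonrandom bandwidth. We have $z(b_H)=1$, so \eqref{eq:Sb} controls the stochastic error. By \eqref{eq:ceiling}, $(1\vee x/b_H)^{q-1}\geq c\{1\vee nH(x)\}^\nu/\rho$. Raising this to the power $-2s\zeta$ gives
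\[
(1\vee x/b_H)^{-rsq}\leq C\rho^{2s\zeta}\{1\vee nH(x)\}^{-(q-\nu)}.
\]
Hence $B(b_H)\leq C\rho^{2s\zeta}\Psi_n(H)$ by \eqref{eq:integrated.bias}.

\item Two properties of $\hT$. Let $M(x)=\#\{i:0<X_i\leq x\}$, which is binomial with mean $nG(x)$. Let $k_0=\lceil q\rceil$ and $\psi(M)=\sum_{k=k_0}^Mk^{\nu-1}\asymp M^\nu\ind(M\geq k_0)$. Then
\begin{equation}\label{eq:That}
\hT=(q-1)\int_0^\infty\psi(M(t))\,t^{-q}\,\rd t\geq\psi(M(x))\,x^{1-q},\qquad x>0 .
\end{equation}
The falling factorial $F=M(M-1)\cdots(M-k_0+1)$ has mean at most $(nG)^{k_0}$. Since $\nu<q\leq k_0$, we have $\psi(M)\leq CF^{\nu/k_0}\leq CF$. Jensen's inequality gives $\EE\psi(M)\leq C\{(nG)^\nu\wedge(nG)^{k_0}\}\leq C\varphi(nG)$. Consequently,
\begin{equation}\label{eq:That.mean}
\EE\hT\leq CT,\qquad \EE z(\hb)\leq\EE\hT/T\leq C .
\end{equation}

\item The bias at $\hb$. By \eqref{eq:rule}, \eqref{eq:That} and $\rho\geq1$,
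\[
(1\vee x/\hb)^{q-1}\geq c\{1+M(x)\}^\nu/\rho .
\]
This also holds when $M(x)<k_0$, and in particular when $\hb=\infty$. The Chernoff bound $\PP(M\leq nG/2)\leq e^{-nG/8}$ gives $\EE(1+M)^{-(q-\nu)}\leq C(1\vee nG)^{-(q-\nu)}$. By \eqref{eq:integrated.bias} and Fubini's theorem,
\[
\EE B(\hb)\leq C\rho^{2s\zeta}\Psi_n(G)\leq C\rho^{2s\zeta}\Psi_n(H).
\]

\item The stochastic error at $\hb$. Note that $S_\infty=0$. For any $C_1>0$, with sums over $b\in\{2^j:j\in\mathbb Z\}$,
\begin{equation}\label{eq:peeling}
\|S_{\hb}\|_q^q\leq\sum_{b:z\leq1}\|S_b\|_q^q+C_1v\,z(\hb)+\sum_{b:z>1}\bigl(\|S_b\|_q^q-C_1vz\bigr)_+ .
\end{equation}
The values of $z$ form a geometric sequence. The first two terms thus have mean at most $Cv$, by \eqref{eq:Sb} and \eqref{eq:That.mean}.

Fix $b$ with $z>1$. By \eqref{eq:norm} and $b^{1-q}\leq vz$, $S_b$ is a sum of $n$ independent centered elements of $L^q$ whose norms are at most $y_0=(C_2vz)^{1/q}$, for a constant $C_2$. Let $S^{\max}$ be the largest norm of the partial sums. The Hoffmann-J{\o}rgensen inequality \cite[Proposition~6.7]{LT} states that $\PP(S^{\max}>3y+y_0)\leq\PP(S^{\max}>y)^2$ for $y>0$. Iterate it $j$ times, where $d=2^j\geq2/\varepsilon$, and then apply Doob's maximal inequality. This gives
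\[
\PP(\|S_b\|_q>4^jy)\leq\bigl(y^{-q}\,\EE\|S_b\|_q^q\bigr)^d,\qquad y\geq y_0 .
\]
Take $C_1=4^{jq}C_2$ and integrate. By \eqref{eq:Sb},
\[
\EE\bigl(\|S_b\|_q^q-C_1vz\bigr)_+\leq C(vz^{1-\varepsilon})^d(vz)^{1-d}\leq Cv/z .
\]
The last sum in \eqref{eq:peeling} therefore also has mean at most $Cv$.
\end{enumerate}
Since $\|\tg_{\hb}-g\|_q^q\leq2^{q-1}\{B(\hb)+n^{-q}\|S_{\hb}\|_q^q\}$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For $a>0$, put $N_j=(x_j/a)^\tau$. On a finite set of indices with $N_j\leq n$, choose $\vartheta_j\in(0,1]$ and let
\[
m_j=(1-2^{-\tau})\,\vartheta_jN_j/n,\qquad H(x)=\sum_{j:x_j\leq x}m_j .
\]
Then $H(x)\leq1\wedge\{(x/a)^\tau/n\}$, and all the densities \eqref{eq:test} belong to $\GG(H)$. Note that $N_j^\nu x_j^{1-q}=a^{1-q}$. By \eqref{eq:hardy} and $\varphi(y)\leq y^\nu$,
\begin{equation}\label{eq:benchmark}
\Psi_n(H)\leq Cn^{-q}a^{1-q}\sum_j\vartheta_j^\nu .
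\end{equation}
For a kernel $K$, put $d_j(K)=\delta_jN_j^{1/(2s+1)}$. Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:blocks}
\sup_{g\in\GG(H)}\EE\|\widehat g_K-g\|_q^q\geq c\,n^{-q}a^{1-q}\,\Sigma(K),
\end{equation}
where
\[
\Sigma(K)=\sum_j\min\bigl\{\vartheta_j^qN_j^{q-\nu},\ \vartheta_j^qd_j^{sq}+\vartheta_j^{q/2}d_j^{-q/2}\bigr\}.
\]

\emph{Part (a).} Take $a=1$ and all indices with $\sqrt n\leq N_j\leq n$. Their number $J$ has order $\log n$. Put $d_*=J^{\kappa/(sq)}$. For one of the ordered families $\{K_h\}$, consider the sets
\[
E_j=\{h>0:\ d_j(K_{h'})>d_*\text{ for some }h'\leq h\}.
\]
Each is empty or a half-line unbounded above, so one of them, say $E_{j_0}$, contains all the others. Thus, if $d_j(K_h)>d_*$ for some $j$, the ordering gives $d_{j_0}(K_h)\geq d_*/A$. Select one such index for each family. Set $\vartheta_j=1$ at the selected indices and $\vartheta_j=J^{-1/\nu}$ elsewhere. Then $\sum_j\vartheta_j^\nu$ is bounded.

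Let $K\in\KK$. If some $d_j(K)$ exceeds $d_*$, a selected index gives
\[
\Sigma(K)\geq\min\{n^{(q-\nu)/2},(d_*/A)^{sq}\}\geq cJ^\kappa .
\]
Otherwise $d_j(K)\leq d_*$ for all $j$. For large $n$ we have $\vartheta_j^qN_j^{q-\nu}\geq1$, and so
\[
\Sigma(K)\geq J\cdot J^{-q/(2\nu)}d_*^{-q/2}=J^{\zeta-\kappa/(2s)}=J^\kappa .
\]
Part (a) follows from \eqref{eq:benchmark} and \eqref{eq:blocks}.

\emph{Part (b).} Take two indices $i<j$, let $\vartheta_i=\vartheta_j=1$, and choose $a$ so that $N_j=n$. For $l\in\{i,j\}$,
\[
d_l(K_h)\asymp N_l^{1/(2s+1)}\wedge e_l,\qquad e_l=a^{-r}\{hV(x_l)/x_l^{p_*}\}^{1/2}.
\]
The $l$th term of $\Sigma(K_h)$ is therefore at least $c\min\{N_i^{q-\nu},e_l^{sq}+e_l^{-q/2}\}$. The ratio $Q=(e_i\vee e_j)/(e_i\wedge e_j)$ depends on neither $h$ nor $a$. The weighted arithmetic--geometric mean inequality, with weights $1/(2s+1)$ and $2s/(2s+1)$, gives
\[
(e_i\vee e_j)^{sq}+(e_i\wedge e_j)^{-q/2}\geq Q^{q-\nu}.
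\]
Hence
\begin{equation}\label{eq:two.blocks}
\inf_h\Sigma(K_h)\geq c\,(N_i\wedge Q)^{q-\nu},\qquad \Pi_n(\KK)\geq c\,(N_i\wedge Q)^{q-\nu}.
\end{equation}
Let $j-i\to\infty$ and take $n=\lceil(x_j/x_i)^{2\tau}\rceil$, so that $N_i\geq\sqrt n$. If $\Pi_n(\KK)\leq n^{\oo(1)}$, then $Q=(x_j/x_i)^{\oo(1)}$. Fixing $j=0$, and then $i=0$, proves (b) at the powers of two. The comparability of $V$ on $[x,2x]$ extends it to all $x$.

\emph{Part (c).} In the preceding construction take $j=0$, so that $a=n^{-1/\tau}$, $a^{1-q}=n^\nu$ and $H\leq H_{1-\tau}$. For $V(x)=x^p$, we have $Q=x_i^{-|p-p_*|/2}=(n/N_i)^\Delta$. Choose $i<0$ with $N_i\asymp n^{\Delta/(1+\Delta)}$. Then $Q\asymp N_i$, and both claims follow from \eqref{eq:blocks} and \eqref{eq:two.blocks}. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

With probability tending to one, $\hb<\infty$. Here $\alpha=1/2$ and $\int_0^\infty e^{-2\lambda_x}\,\rd x=Cb$. For $t\leq b$, the first expression in \eqref{eq:series} gives
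\[
k_h(t;x)\leq Ct^{-1}\lambda_t^{3/2}e^{-\lambda_x}=C(tb)^{-1/2}e^{-\lambda_x},\qquad\text{so}\qquad \|k_h(t;\cdot)\|_2\leq Ct^{-1/2}.
\]
By \eqref{eq:That}, $\psi(M(\hb))\leq\hT\,\hb\leq2\rho$. The number $M(\hb)$ of trimmed positive observations is thus at most $C\rho^{5/6}$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{2\leq k\leq M(\hb)}Y_k^{-1/2}\Bigr)^2\leq\hT\sum_{k\leq M(\hb)}k^{-1/5}\leq C\rho^{2/3}\,\hT .
\]
It follows that
\[
\|\widehat g_{\widehat h}-\tg_{\hb}\|_2^2\leq C\,\hb+Cn^{-2}\bigl(Y_1^{-1}+\rho^{2/3}\,\hT\bigr).
\]
We have $\hT=\OO_\PP(T)$ by \eqref{eq:That.mean}. By \eqref{eq:ceiling}, $\PP(Y_1^{-1}\geq yT)\leq nH(1/(yT))\leq y^{-1/2}$ for $y>1$. Finally, \eqref{eq:That} at a fixed point with $G(x)>0$ gives $\hb=\OO_\PP(\rho n^{-6/5})$, whereas $\Psi_n(H)\geq n^{-4/5}\Psi_1(H)$. The right-hand side above is therefore $\OO_\PP\{\rho^{2/3}\Psi_n(H)\}$. Combine this with Theorem~\ref{thm:upper} and Markov's inequality. \qed

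\subsection{Proof of Corollary~\ref{cor:adaptive}}

The case $g=0$ is trivial. Otherwise write $\Psi=\Psi_n(G)$ and $T=n^2\Psi$, both for the true smoothness $s$. For large $n$, there is a grid value $s'=2i_0/k$ with $\max(s/2,s-2/k)\leq s'\leq s$. By \eqref{eq:coefficients}, $g\in\GG(s',L')$ with $L'$ depending only on $(s,L)$. Replacing $(s,n)$ by $(s',\lfloor n/2\rfloor)$ multiplies $\Psi$ by at most $Cn^{4/k}\leq C$. For $q=2$ and $s'\in[s/2,2]$, we have $m=1$, the power stays in a compact subset of $(1,2)$, and $\zeta$ stays in a compact subset of $(0,1/2)$. The constants in the proof of Theorem~\ref{thm:upper} are therefore uniform in $s'$, and
\[
\EE\|f_{i_0}-g\|_2^2\leq C\Psi\log n .
\]

Fix $\eta\in(0,1/2)$ and let $t_0=\eta^2/T$. By \eqref{eq:ceiling}, $nG(x)\leq(Tx)^{1/2}\vee(Tx)^\tau$, where now $\tau<1$. In particular, $(0,t_0]$ contains no observation with probability at least $1-\eta$. Since $g(x)\leq CG(4x)/x$ and $nG(4t_0)\leq1$, we also have
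\[
\sup_{x>t_0}g(x)\leq C_\eta\,n\Psi,\qquad \int_0^{t_0}g^2\leq C\Psi .
\]
Let $R(f)$ be the mean of $f(X_j)\ind(X_j>0)$ over the second half of the sample, minus $\int fg$. For fixed $f$, the part of $R(f)$ coming from $(t_0,\infty)$ is centered and has variance at most $C_\eta\Psi\|f\|_2^2$. If $(0,t_0]$ contains no observation, the remaining part is at most $C\Psi^{1/2}\|f\|_2$ in modulus. Condition on the first half, and apply Chebyshev's inequality and a union bound. With probability at least $1-2\eta$,
\[
|R(f_i-f_{i_0})|\leq C_\eta(k\Psi)^{1/2}\|f_i-f_{i_0}\|_2,\qquad 1\leq i\leq k .
\]
The definition of $\widehat f$ gives $\|\widehat f-g\|_2^2-\|f_{i_0}-g\|_2^2\leq2R(\widehat f-f_{i_0})$. On the above event, the triangle inequality then yields
\[
\|\widehat f-g\|_2\leq\|f_{i_0}-g\|_2+2C_\eta(k\Psi)^{1/2}.
\]
Since $k=\lceil\log n\rceil$, Markov's inequality completes the proof. \qed

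\subsection{Proof of Proposition~\ref{prop:gamma}}

Put $\varrho=(2-p)/2$, so that $\lambda_x^{1/2}=(x/b)^\varrho$. We claim that, for all $b$ below a small constant $b_0$,
\begin{equation}\label{eq:gamma.risk}
\EE\|\tg_b-g\|_2^2\asymp b^{4\varrho}\int_b^1x^{-1/3-4\varrho}\,\rd x+\frac{b^{-\varrho}}{n}\int_b^1x^{\varrho-7/6}\,\rd x .
\end{equation}
The upper bound follows from Lemma~\ref{lem:pointwise} and $G^*(x)\leq C(1\wedge x^{5/6})$. The contributions of $(0,b)$ and $(1,\infty)$ are dominated by those of $(b,2b)$ and $(1/2,1)$.

For the lower bound, let $\Lambda b\leq x\leq1$, where $\Lambda$ is a large constant. Since $g\in\GG(3,L)$ for some $L$, we may repeat the proof of \eqref{eq:bias} for the same kernel, using the quadratic Taylor polynomial and $a=3/2$. This gives
\[
\EE\tg_b(x)-g(x)=\frac{x^2g''(x)}{2(2-p)\lambda_x}+\OO(x^{-1/6}\lambda_x^{-3/2}).
\]
On $(0,1]$ we have $x^2g''(x)\geq cx^{-1/6}$, so the bias is at least $cx^{-1/6}/\lambda_x$. The kernel has mass at least $1/2$ on a subinterval of $[x/2,2x]$ of length $Cx\lambda_x^{-1/2}$. The Cauchy--Schwarz inequality thus gives $\EE\tK_b(X;x)^2\geq c\lambda_x^{1/2}x^{-7/6}$. The squared mean is at most $Cx^{-1/3}$, which is less than half of this bound when $\Lambda$ is large. Integrating the squared bias and the variance over $[\Lambda b,1]$ proves \eqref{eq:gamma.risk} with $b_0=1/(2\Lambda)$.

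For $b>b_0$, \eqref{eq:norm} gives $|\tg_b|\leq C/b_0$. Since $g$ is unbounded, the risk is then bounded away from zero. It remains to minimize the right-hand side of \eqref{eq:gamma.risk}, which has order
\[
\begin{cases}
b^{2/3}+n^{-1}b^{-\varrho}, & \varrho>1/6,\\
(b^{2/3}+n^{-1}b^{-1/6})\log(1/b), & \varrho=1/6,\\
b^{4\varrho}+n^{-1}b^{-1/6}, & \varrho<1/6 .
\end{cases}
\]
The minima have orders $n^{-2/(2+3\varrho)}$, $n^{-4/5}\log n$ and $n^{-24\varrho/(24\varrho+1)}$, respectively. These are the stated rates. \qed

\end{document}
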